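\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ack}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The number of sequential stages of optimal multigrid methods for Toeplitz linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A larger size reduction shortens a multigrid cycle. We ask how short a uniformly convergent method for a $d$-level Toeplitz system of order $N$ can be. A method is measured by its cost, the number of edges of its computational graph, and by its depth, the number of sequential stages, a matrix-vector product being one stage. For nonnegative symbols with finitely many isotropic zeros of finite order, in arbitrary position, we determine the least cost up to constant factors, for every fixed depth $D\ge3$ and every bound on the condition number above a constant. For a fixed bound, it is of order $N\log\log N$ at depth $3$, of order $N\log^*N$ at depths $4$ and $5$, and so on. The least depth compatible with linear cost is, for large $N$, within $2$ of $2\alpha(N)$, where $\alpha$ is the inverse Ackermann function. The upper bounds are attained by additive multigrid methods with rapidly growing size reductions. The lower bounds hold for all methods composed of continuous operations, linear or not, and also for polynomial symbols with arbitrary nonempty zero sets. Finally, for every bounded, almost everywhere positive symbol with essential infimum zero, no such method combines uniform convergence, linear cost and bounded depth.
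\end{abstract}

\noindent{\bf AMS SC:} 65N55, 65F08, 65F10, 65Y20, 68Q17.

\section{Introduction}\label{intro}

Multigrid methods designed from the symbol are a standard tool for ill-conditioned Toeplitz and related systems (see \cite{FS,CCS,HS,ADS,AD}). The aim of the theory is optimality: a convergence rate independent of the order $N$ of the matrix, with $O(N)$ operations per iteration in the banded case. In several variables this is especially valuable, because preconditioners from the usual trigonometric algebras do not in general give a rate independent of $N$ \cite{NSV}.

Donatelli, Serra-Capizzano and Sesana \cite{DSS} treated the size reduction $g$ between two levels as a design parameter. For circulant matrices they gave conditions for two-grid optimality with any fixed $g$, and they used a change of $g$ to deal with zeros at mirror points. They also observed that smaller coarse problems pay for more work on the coarse levels. The V-cycle with fixed $g$ was analyzed in \cite{CDRT}. A large $g$ has a further effect, which is one motivation for aggressive coarsening \cite{VB}: fewer levels have to be visited one after the other. For fixed $g$, however, their number is still of order $\log N$. The additive preconditioner of Bramble, Pasciak and Xu \cite{BPX} presents a similar choice, since its obvious implementations take either two stages at cost $O(N\log N)$ or $O(\log N)$ stages at cost $O(N)$. How far can the size reduction be pushed without losing optimality? Could some method, of multigrid type or not, be optimal with a bounded number of stages?

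In this paper we answer both questions. We count as one stage any operation, such as a matrix-vector product, in which each new number is a continuous function of numbers already computed. The cost is the total number of operands, and the set-up is not charged. Suppose that the symbol is comparable to $\prod_\nu|x-\xi_\nu|^{2s_\nu}$, with finitely many zeros $\xi_\nu$ in any position and any $s_\nu>0$. For a fixed, sufficiently large bound on the condition number, the least cost has the following order of magnitude.
\begin{center}
\begin{tabular}{lcccc}
\hline\noalign{\smallskip}
stages & $3$ & $4$ or $5$ & $2j$ or $2j+1$ ($j\ge2$) & $2\alpha(N)+2$\\
least cost & $N\log\log N$ & $N\log^*N$ & $N\alpha_j(N)$ & $N$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
Here $\alpha_j$ and $\alpha$ are the inverse Ackermann functions. For large $N$, linear cost is impossible with fewer than $2\alpha(N)-2$ stages. We also determine the dependence of the cost on the condition number. For cycles of the classical shape, with one chain of levels and uniformly sparse components, the least number of levels is of order $\log\log N$. The lower bounds hold for a much larger class of symbols, and bounded depth at linear cost is excluded for every bounded, almost everywhere positive symbol with essential infimum zero. In this sense an unbounded hierarchy is forced by the ill-conditioning itself, although it can be far shorter than the usual one.

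Inverse Ackermann trade-offs are well known in circuit complexity. They occur for partial sums \cite{Yao,CFL}, for superconcentrators and related graphs \cite{DDPW,Pud,RS}, and for error-correcting codes \cite{GHKPV,DL}. We borrow from these works the recursive splitting used in the upper bounds, the pigeonhole argument on degrees, and Valiant's plan \cite{Val} of passing through a connectivity property. There, connectivity follows from exact ranks or from Hamming distances. A preconditioner has no prescribed entries, and in our setting it need not even be linear. The main new step is to derive connectivity from a mere contraction in the energy norm. It combines restricted invertibility \cite{BT,SS} with the Borsuk--Ulam theorem, the latter being used as in the theory of nonlinear widths \cite{DHM}. The resulting property has a polynomial loss compared with that in \cite{Pud}, so we prove a graph lemma which tolerates this loss. The lower bounds for solvers known to us rest on other restrictions: operations with boundedly many operands \cite{Wor}, local message passing \cite{TMO}, or access to the matrix through products only \cite{DEM}. Our convergence analysis follows the usual scheme for additive multilevel methods \cite{BPX,Osw}, and the zeros are shifted to the origin and treated separately, in the spirit of \cite{HS}.

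Section~\ref{sec:toep} fixes the notation and the classes of symbols. Section~\ref{sec:methods} defines cost and depth and states the results. The projectors are studied in Section~\ref{sec:proj}, uniformly in the size reduction. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Examples and open questions are in Sections~\ref{sec:ex} and~\ref{sec:final}.

\section{Toeplitz matrices and classes of symbols}\label{sec:toep}

Fix $d\ge1$. For $n\ge2$ let $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$. Integrals are taken over the torus $[-\pi,\pi)^d$ with the normalized Lebesgue measure, and $|x|$ is the Euclidean distance from $x$ to $2\pi\Z^d$. For $X\subset\Z^d$ we identify $\C^X$ with the sequences vanishing outside $X$, and we put $\hat u(x)=\sum_k u_ke^{\ii k\cdot x}$. The $d$-level Toeplitz matrix generated by $f$ is
\[
A=T_n(f)=\Big[\int f(x)e^{-\ii(k-l)\cdot x}\Big]_{k,l\in\Lambda},
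\qquad\text{so that}\qquad u^HAu=\int f|\hat u|^2 .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A^2=u^HAu$. Inequalities between Hermitian matrices refer to the quadratic forms, and logarithms are in base $2$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $f$ and $d$.

We consider three hypotheses on a bounded measurable symbol $f\ge0$, with inequalities understood almost everywhere.
\begin{itemize}
\item[(H0)] $f>0$ and $\operatorname{ess\,inf}f=0$.
\item[(H1)] $f^{-\beta}$ is integrable for some $\beta>0$, and $f(x)\le C|x-\xi|^\gamma$ for some point $\xi$ and some $\gamma>0$.
\item[(H2)] There are distinct points $\xi_1,\dots,\xi_r$, $r\ge1$, and real numbers $s_\nu>0$ such that
\[
c\prod_{\nu=1}^r|x-\xi_\nu|^{2s_\nu}\le f(x)\le C\prod_{\nu=1}^r|x-\xi_\nu|^{2s_\nu}.
\]
\end{itemize}
Clearly (H2) implies (H1), and (H1) implies (H0). A nonnegative trigonometric polynomial which has a zero and does not vanish identically satisfies (H1), whatever its zero set, because the measure of $\{f<\tau\}$ is bounded by a constant times a positive power of $\tau$. For $d=1$ it satisfies (H2).

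Let $F^{(k)}$ denote the $k$-fold iterate of a function $F$. The Ackermann functions are defined on the nonnegative integers by
\[
\Ack_0(k)=2k,\qquad \Ack_{j+1}(k)=\Ack_j^{(k)}(1).
\]
Thus $\Ack_1(k)=2^k$, and $\Ack_2$ takes the values $1,2,4,16,65536,\dots$ For $j\ge1$, $\Ack_j(k)$ is strictly increasing in $k$, nondecreasing in $j$, and at least $2^k$. Since $\Ack_{j+1}(3)=\Ack_j(4)>\Ack_j(3)$, we also have $\Ack_j(3)\ge j$. The inverse functions are
\[
\alpha_j(x)=\min\{k\ge0:\Ack_j(k)\ge x\},\qquad
\alpha(x)=\min\{j\ge1:\Ack_j(j)\ge x\}.
\]
In particular $\alpha_2=\log^*$ is the iterated logarithm.

\section{Multigrid methods, cost and depth}\label{sec:methods}

\begin{definition}
A \emph{circuit} is a finite directed acyclic graph with $N$ input nodes, which have no incoming edges, and $N$ further output nodes, which have no outgoing edges. Both families are indexed by $\Lambda$. The inputs carry the entries of a vector $b\in\C^\Lambda$. Every other node carries one complex number, which is a fixed continuous function of the numbers at its predecessors. The outputs form a vector $\Phi(b)$. The \emph{cost} is the number of edges, and the \emph{depth} is the largest number of edges in a directed path. The circuit is \emph{linear} if all node functions are linear.
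\end{definition}

A product of $D$ rectangular matrices is a linear circuit of depth at most $D$, whose cost is the total number of their nonzero entries. Linear circuits are added by identifying their inputs and their outputs; the costs add up and the depth is the largest of the depths. Inner products, divisions with a regularized denominator and activation functions of neural networks are allowed. A sequential recurrence, such as a triangular solve, counts with its full length. The graph and the node functions may depend on $f$ and $n$ in any way. A real circuit for a real matrix is covered by letting it act separately on real and imaginary parts. Some regularity of the node functions is necessary, since otherwise a single node could encode the whole vector $b$.

\begin{definition}
Let $\kappa\ge2$. A circuit is a \emph{$\kappa$-solver} for $A$ if
\begin{equation}\label{solver}
\|\Phi(b)-A^{-1}b\|_A^2\le(1-1/\kappa)\,\|A^{-1}b\|_A^2\qquad\text{for all } b\in\C^\Lambda .
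\end{equation}
We denote by $W_D(n,\kappa)$ the least cost of a $\kappa$-solver for $T_n(f)$ of depth at most $D$.
\end{definition}

If $B$ is positive definite and $\lambda_{\max}(BA)/\lambda_{\min}(BA)\le\kappa$, then a circuit for $B/\lambda_{\max}(BA)$ is a $\kappa$-solver. So is one step of an iteration with energy contraction factor $\sqrt{1-1/\kappa}$, started from zero. A complete solution procedure which halves the energy norm of the error is a $2$-solver.

With $t_+=\max\{t,0\}$, put
\[
\lambda_D(N,\kappa)=
\begin{cases}
1+(\log\log N-\log\log\kappa)_+, & D=3,\\
1+\big(\alpha_{\lfloor D/2\rfloor}(N)-\alpha_{\lfloor D/2\rfloor}(\kappa)\big)_+, & D\ge4.
\end{cases}
\]

\begin{theorem}\label{th:trade}
Let $D\ge3$.
\begin{itemize}
\item[1.] Under {\rm(H1)} there is $c_D>0$, depending only on $f$ and $D$, such that
\[
W_D(n,\kappa)\ge c_D\,N\lambda_D(N,\kappa)\qquad\text{for all } n\ge2,\ \kappa\ge2 .
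\]
\item[2.] Under {\rm(H2)} there are $C$ and $\kappa_0$, depending only on $f$, such that
\[
W_D(n,\kappa)\le C\,N\lambda_D(N,\kappa)\qquad\text{for all } n\ge2,\ \kappa\ge\kappa_0 .
\]
The bound is attained by a linear circuit for a positive definite preconditioner giving condition number at most $\kappa$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:linear}
\begin{itemize}
\item[1.] Under {\rm(H0)}, $W_D(n,\kappa)/N\to\infty$ as $n\to\infty$, for all fixed $D$ and $\kappa$.
\item[2.] Under {\rm(H1)}, for fixed $w$ and $\kappa$ and all sufficiently large $n$, every $\kappa$-solver of cost at most $wN$ has depth at least $2\alpha(N)-2$.
\item[3.] Under {\rm(H2)}, for every $n$ there is a linear $\kappa_0$-solver of cost at most $CN$ and depth at most $2\alpha(N)+2$.
\end{itemize}
\end{theorem}

If $f$ is bounded and $\operatorname{ess\,inf}f>0$, one Richardson step is a $\kappa$-solver of depth $1$ and cost $N$, with $\kappa$ independent of $n$. Among bounded, almost everywhere positive symbols, bounded depth at linear cost is therefore possible exactly in the well-conditioned case.

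The methods in item 3 use a tree of grids. We also consider a single chain. A \emph{cycle with $J+1$ levels}, of orders $N=N_0\ge N_1\ge\dots\ge N_J\ge1$, is the matrix $B^{(0)}$ defined by
\begin{equation}\label{cycle}
B^{(J)}=M_J,\qquad B^{(i)}=M_i+\mathcal P_iB^{(i+1)}\mathcal R_i,\quad 0\le i<J,
\end{equation}
where $M_i$ has order $N_i$. Additive cycles have this form. So does a V-cycle with level matrix $A_i$, projector $P$, and pre- and post-smoothers given by approximate inverses $K$ and $K'$: take
\[
M_i=K+K'-K'A_iK,\qquad \mathcal P_i=(I-K'A_i)P,\qquad \mathcal R_i=P^H(I-A_iK).
\]
For $w\ge2$ we call the cycle \emph{$w$-sparse} if every column of $M_i$, $\mathcal R_i$ and $\mathcal P_{i-1}$ has at most $(wN/N_i)^w$ nonzero entries, for all $i$ for which these matrices are defined. This holds with a fixed $w$ if the number of smoothing steps is bounded and each of $A_i,K,K',P,P^H$ has $O(N)$ nonzero entries, evenly spread over its columns.

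\begin{theorem}\label{th:cycle}
Under {\rm(H1)}, a $w$-sparse cycle satisfying \eqref{solver} has at least $c\log\log N$ levels for large $n$, where $c>0$ depends on $f$, $w$ and $\kappa$. Under {\rm(H2)} there is $w$ such that, for every $n$, some $w$-sparse additive cycle with $O(1+\log\log N)$ levels is a $\kappa_0$-solver of cost $O(N)$.
\end{theorem}

We shall use the restricted invertibility theorem of Bourgain and Tzafriri in the following form. It is Theorem 2 of \cite{SS}, applied to a projection and to the canonical basis, with $\epsilon=1/2$.

\begin{theorem}[\cite{SS}]\label{th:ri}
Let $\Pi$ be a real orthogonal projection matrix of order $q$ and rank $\rho\ge4$. There is an index set $X$ with $|X|\ge\lfloor\rho/4\rfloor$ such that the principal submatrix $\Pi_{XX}$ satisfies $\Pi_{XX}\ge\frac{\rho}{4q}I$.
\end{theorem}

\section{Projector operators with arbitrary size reduction}\label{sec:proj}

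In this section and the next we assume (H2), and we fix an integer $m>1+\max_\nu s_\nu$. For an integer $g\ge1$ let
\[
\mathcal D_g(t)=\frac1g\sum_{h=0}^{g-1}e^{\ii ht},\qquad p_g(x)=\prod_{i=1}^d\mathcal D_g(x_i)^m,
\]
and define the projector $P_g$ on $\ell^2(\Z^d)$ by
\[
\widehat{P_gz}(x)=g^{d/2}p_g(x)\,\hat z(gx).
\]
For $d=1$ and even $m$ this is, up to a shift and a scalar factor, the projector of \cite{DSS} for a zero at the origin. The coefficients of $p_g$ are nonnegative, have sum $1$, and have support $\{0,\dots,m(g-1)\}^d$. From $p_{gg'}(x)=p_g(x)p_{g'}(gx)$ we get $P_{gg'}=P_gP_{g'}$.

We need estimates whose constants do not depend on $g$. Put
\[
|u|_\sigma^2=\int|x|^{2\sigma}|\hat u|^2,\qquad
\mathcal K_g(u)=\int\min\{1,g|x|\}^{2m}|\hat u|^2 .
\]

\begin{lemma}\label{lm:proj}
For all $g\ge1$ and $z\in\ell^2(\Z^d)$,
\begin{equation}\label{bern}
c\|z\|\le\|P_gz\|\le\|z\|,\qquad |P_gz|_\sigma\le Cg^{-\sigma}\|z\|\quad(0\le\sigma\le m-1).
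\end{equation}
The operator $Q_g=\sum_{i=0}^{m-1}(I-P_g^HP_g)^iP_g^H$ has norm at most $m$, the entry $(Q_gu)_l$ depends only on the $u_k$ with $|k-gl|_\infty\le m^2g$, and
\begin{equation}\label{jack}
\|u-P_gQ_gu\|^2\le C\,\mathcal K_g(u).
\end{equation}
\end{lemma}

\begin{proof}
For $x\in[-\pi/g,\pi/g)^d$ let $\Omega_g(x)$ be the set of its $g$-corners, that is, of the points $y=x+2\pi h/g\in[-\pi,\pi)^d$ with $h\in\Z^d$. Let $\mathcal M_g(x)=\Omega_g(x)\setminus\{x\}$ be the set of mirror points. We have $|\mathcal D_g|\le1$. If $h_i\ne0$, then $|y_i|\ge\pi|h_i|/g$, and so
\[
|\mathcal D_g(y_i)|=\frac{|\sin(gx_i/2)|}{g|\sin(y_i/2)|}\le\frac{\min\{1,g|x|\}}{|h_i|}.
\]
Moreover $g|y|\le C\prod_i\max\{1,|h_i|\}$. Summation over $h$ gives, for $0\le\sigma\le m-1$,
\begin{equation}\label{sums}
\sum_{y\in\Omega_g(x)}|y|^{2\sigma}|p_g(y)|^2\le Cg^{-2\sigma},\qquad
\sum_{y\in\mathcal M_g(x)}|p_g(y)|^2\le C(g|x|)^{2m}.
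\end{equation}
Let $\mathbf p=(p_g(y))_{y\in\Omega_g(x)}$. The discrete Parseval identity gives $\sum_{h=0}^{g-1}|\mathcal D_g(t+2\pi h/g)|^2=1$. Together with $|\mathcal D_g(x_i)|\ge2/\pi$ and $|p_g(x)-1|\le Cg|x|$, this yields
\begin{equation}\label{pnorm}
\max\{c,\,1-Cg|x|\}\le\|\mathbf p\|^2\le1 .
\end{equation}
The function $\hat z(gy)$ is constant on $\Omega_g(x)$, and the integral of $g^d|\hat z(gx)|^2$ over $[-\pi/g,\pi/g)^d$ is $\|z\|^2$. Hence \eqref{bern} follows from \eqref{sums} and \eqref{pnorm}, and then $\|Q_g\|\le m$. The locality of $Q_g$ holds because $(P_g^Hu)_l$ involves only indices with $|k-gl|_\infty\le mg$, while $P_g^HP_g$ couples only indices at distance less than $m$ in the maximum norm.

Finally, $I-P_gQ_g=(I-P_gP_g^H)^m$ acts on the vector $(\hat u(y))_{y\in\Omega_g(x)}$ as the matrix
\[
(I-\mathbf p\mathbf p^H)^m=\Big(I-\frac{\mathbf p\mathbf p^H}{\|\mathbf p\|^2}\Big)+(1-\|\mathbf p\|^2)^m\frac{\mathbf p\mathbf p^H}{\|\mathbf p\|^2}.
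\]
This matrix is a contraction. By \eqref{sums} and \eqref{pnorm}, its column indexed by $x$ has squared norm at most $C(g|x|)^{2m}$. Since $g|x|\le\pi\sqrt d$ and $g|y|\ge\pi$ on $\mathcal M_g(x)$, integration in $x$ gives \eqref{jack}.
\end{proof}

To pass to finite matrices we keep only the columns supported in $\Lambda$, as with the cutting matrices of \cite{ADS,DSS}. For $\ell\ge0$ let
\[
\Lambda_\ell=\{l\in\Z^d:\ l_i\ge0,\ \ 2^\ell l_i+m(2^\ell-1)\le n-1\ \text{ for all } i\}.
\]
Then $\Lambda_0=\Lambda$ and $|\Lambda_\ell|\le N2^{-d\ell}$. In particular $\Lambda_\ell$ is empty for $\ell\ge L:=\lfloor\log n\rfloor+1$. Since all coefficients are nonnegative, $P_{2^{\ell-a}}$ maps $\C^{\Lambda_\ell}$ into $\C^{\Lambda_a}$ for $a\le\ell$. We denote this finite matrix by $P_{a,\ell}$. It has at most $m^d$ nonzero entries per row and at most $m^d2^{d(\ell-a)}$ per column, and $P_{a,a'}P_{a',\ell}=P_{a,\ell}$.

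\begin{lemma}\label{lm:cut}
Fix $0<s<m$ and an integer $\varrho\ge0$. For every $u$ supported in $\{-\varrho,\dots,n-1+\varrho\}^d$ there are vectors $v_\ell\in P_{0,\ell}\C^{\Lambda_\ell}$, $\ell\ge1$, such that
\[
\sum_{\ell\ge1}4^{-s\ell}\|u-v_\ell\|^2\le C|u|_s^2 ,
\]
where $C$ depends only on $s,\varrho,m,d$.
\end{lemma}

\begin{proof}
Let $g=2^\ell$ and $z=Q_gu$. Let $z'$ be the restriction of $z$ to $\Lambda_\ell$, and put $v_\ell=P_gz'$. Set $h=(2m^2+\varrho)g$. By the locality of $Q_g$, the entries of $z$ outside $\Lambda_\ell$ depend only on the values of $u$ in the $2d$ half-spaces
\[
\{k_i<h-\varrho\},\qquad\{k_i>n-1+\varrho-h\}.
\]
At a point $k$ of such a half-space, all the outward translates of $k$ by $h,2h,\dots$ lie outside the support of $u$. Hence $|u_k|$ is the modulus of the $m$-th outward difference of $u$ with step $h$. The squared norm of $u$ on the half-space is therefore at most
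\[
\int|e^{\ii hx_i}-1|^{2m}|\hat u|^2\le C\,\mathcal K_g(u).
\]
It follows that $\|z-z'\|^2\le C\mathcal K_g(u)$, and Lemma~\ref{lm:proj} gives $\|u-v_\ell\|^2\le C\mathcal K_g(u)$. It remains to use $\sum_{\ell\ge1}4^{-s\ell}\min\{1,2^\ell|x|\}^{2m}\le C|x|^{2s}$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

For integers $a,y,y'\ge0$ define on $\C^{\Lambda_a}$ the matrix
\[
S_a^\nu[y,y']=\sum_{y\le i<y'}4^{s_\nu(a+i)}P_{a,a+i}P_{a,a+i}^H .
\]
Terms belonging to empty grids are zero. For $y\le y'$ we have
\begin{equation}\label{jump}
S_a^\nu[y,y']=P_{a,a+y}\,S_{a+y}^\nu[0,y'-y]\,P_{a,a+y}^H ,
\end{equation}
so a whole group of scales can be treated after one size reduction by $2^y$. By the size of the supports, $S_a^\nu[0,y]$ has at most $m^d2^{dy}$ nonzero entries per row.

Let $E_\nu$ be the multiplication by $e^{-\ii k\cdot\xi_\nu}$, so that $\widehat{E_\nu v}(x)=\hat v(x-\xi_\nu)$. Our preconditioners are
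\[
B=\sum_{\nu=1}^rE_\nu S_0^\nu[0,L]E_\nu^H,\qquad
B_a=I+\sum_{\nu=1}^rE_\nu S_0^\nu[a,L]E_\nu^H\quad(a\ge1).
\]

\subsection{Convergence}

\begin{proposition}\label{pr:bpx}
We have $cA^{-1}\le B\le CA^{-1}$ for all $n$. Consequently there is $\kappa_0\ge2$, depending only on $f$, such that the condition numbers of $BA$ and $B_aA$ are at most $\kappa_0$ and $\kappa_0^a$, respectively.
\end{proposition}

\begin{proof}
The formula for the least norm solution of an underdetermined system gives
\[
u^HB^{-1}u=\min\Big\{\sum_{\nu,\ell}4^{-s_\nu\ell}\|z_{\nu,\ell}\|^2:\ u=\sum_{\nu,\ell}E_\nu P_{0,\ell}z_{\nu,\ell},\ \ z_{\nu,\ell}\in\C^{\Lambda_\ell}\Big\}.
\]
Take any such decomposition. Fix $\nu$, and write $s=s_\nu$, $z_\ell=z_{\nu,\ell}$, $v_\ell=P_{0,\ell}z_\ell$ and $\delta=\min\{s,m-1-s\}>0$. For $\ell\ge\ell'$, \eqref{bern} gives
\[
\int|x|^{2s}|\hat v_\ell||\hat v_{\ell'}|\le|v_\ell|_{s+\delta}|v_{\ell'}|_{s-\delta}
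\le C2^{-\delta(\ell-\ell')}\big(2^{-s\ell}\|z_\ell\|\big)\big(2^{-s\ell'}\|z_{\ell'}\|\big).
\]
Since $f(x)\le C|x-\xi_\nu|^{2s}$, we obtain $\|E_\nu\sum_\ell v_\ell\|_A^2\le C\sum_\ell4^{-s\ell}\|z_\ell\|^2$. Summing over the $r$ zeros gives $\|u\|_A^2\le Cu^HB^{-1}u$.

For the converse, choose trigonometric polynomials $\phi_\nu$ equal to $1$ at $\xi_\nu$ and to $0$ at the other zeros. Put $\chi_\nu=1-(1-\phi_\nu^m)^m$ for $\nu<r$ and $\chi_r=1-\sum_{\nu<r}\chi_\nu$. Then $\sum_\nu\chi_\nu=1$, and $\chi_\nu$ vanishes to order at least $m$ at every $\xi_{\nu'}$ with $\nu'\ne\nu$. Hence
\[
|x-\xi_\nu|^{2s_\nu}|\chi_\nu(x)|^2\le Cf(x).
\]
Given $u\in\C^\Lambda$, define $u^\nu$ by $\widehat{E_\nu u^\nu}=\chi_\nu\hat u$. It is supported within a fixed distance of $\Lambda$, and $|u^\nu|_{s_\nu}\le C\|u\|_A$. Let $v_{\nu,\ell}$ be its approximations from Lemma~\ref{lm:cut}; note that $v_{\nu,L}=0$. Then
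\[
u=u^0+\sum_{\nu=1}^r\sum_{\ell=1}^{L-1}E_\nu(v_{\nu,\ell}-v_{\nu,\ell+1}),\qquad
u^0=\sum_{\nu=1}^rE_\nu(u^\nu-v_{\nu,1}).
\]
The first equation shows that $u^0\in\C^\Lambda$, and the second that $\|u^0\|\le C\|u\|_A$. We assign $u^0$ to the term $\nu=1$, $\ell=0$. The ranges of the projectors are nested, so $v_{\nu,\ell}-v_{\nu,\ell+1}=P_{0,\ell}z_{\nu,\ell}$, and by \eqref{bern}
\[
\|z_{\nu,\ell}\|\le C\big(\|u^\nu-v_{\nu,\ell}\|+\|u^\nu-v_{\nu,\ell+1}\|\big).
\]
Lemma~\ref{lm:cut} now gives $u^HB^{-1}u\le C\|u\|_A^2$.

Finally, $\|P_{0,\ell}\|\le1$ implies $B_a\le B\le C4^{a\max_\nu s_\nu}B_a$, which proves the last assertion.
\end{proof}

\subsection{Cost and depth}

\begin{lemma}\label{lm:cost}
Let $j,a\ge0$ and $1\le y\le y'\le\Ack_j(y)$. Then $S_a^\nu[y,y']$ has a linear circuit of depth at most $\max\{3,2j+2\}$ and cost at most $5m^dN2^{-da}$.
\end{lemma}

\begin{proof}
We may assume $y'>y$. Put $\mathcal N=m^dN2^{-da}$. The outer factors in \eqref{jump} take two stages and cost at most $2\mathcal N$ together. It suffices to apply $S=S_{a+y}^\nu[0,y'-y]$ in depth $\max\{1,2j\}$ and at cost $3\mathcal N$. Note that $m^d|\Lambda_{a+y}|\le2^{-dy}\mathcal N$.

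If $j=0$, then $y'-y\le y$, so $S$ has at most $\mathcal N$ nonzero entries. If $j=1$, then $S$ is a sum of at most $2^y$ products of two matrices, each with at most $2^{-dy}\mathcal N$ nonzero entries. This gives depth $2$ and cost at most $2\mathcal N$.

For $j\ge2$ we use induction. Put $y_i=\min\{\Ack_j(i),y'-y\}$ for $0\le i\le y$. Then $y_0=1$, $y_y=y'-y$ and $y_i\le y_{i+1}\le\Ack_{j-1}(y_i)$. Moreover
\[
S=4^{s_\nu(a+y)}I+\sum_{i=0}^{y-1}S_{a+y}^\nu[y_i,y_{i+1}].
\]
By the induction hypothesis this sum has depth at most $2j$ and cost at most $(1+5y)2^{-y}\mathcal N\le3\mathcal N$.
\end{proof}

Given $a\ge1$ and $j\ge0$, let $a_i=\Ack_j^{(i)}(a)$, and let $k$ be the least index with $a_k\ge L$. Then $S_0^\nu[a,L]=\sum_{i<k}S_0^\nu[a_i,a_{i+1}]$. The matrices $E_\nu$ and scalar factors are absorbed in the weights of the edges. By Lemma~\ref{lm:cost}, $B_a$ has a linear circuit with
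\begin{equation}\label{Bcost}
\text{depth}\le\max\{3,2j+2\},\qquad\text{cost}\le(1+5rm^dk)N .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:trade}, item 2]
Take $a=\lfloor\log\kappa/\log\kappa_0\rfloor\ge1$ and $j=\lfloor D/2\rfloor-1$. Then $\kappa_0^a\le\kappa\le\kappa_0^{2a}$. By Proposition~\ref{pr:bpx} and \eqref{Bcost}, it remains to show that $k\le C\lambda_D(N,\kappa)$.

If $D=3$, then $a_i=2^ia$, $a\ge c\log\kappa$ and $L\le2\log N$, which gives the claim. If $D\ge4$, then $\Ack_j(t)\ge2^t$. Hence $a_{k_0}\ge\kappa>\Ack_{j+1}(\alpha_{j+1}(\kappa)-1)$ for an index $k_0$ depending only on $\kappa_0$. For $i\ge0$ it follows that
\[
a_{k_0+i}\ge\Ack_{j+1}(\alpha_{j+1}(\kappa)-1+i).
\]
For $i=\lambda_D(N,\kappa)$ the right-hand side is at least $N\ge L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}, item 3]
Take $a=1$ and $j=\alpha(N)$. Then
\[
a_4=\Ack_j(\Ack_{j+1}(3))\ge\Ack_j(j)\ge N\ge L .
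\]
Thus \eqref{Bcost} holds with $k\le4$, and the cost is at most $(1+20rm^d)N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:cycle}]
Now let $a_1=r+1$ and $a_{i+1}=\lfloor3a_i/2\rfloor$. Level $i\ge1$ consists of $r$ copies of $\Lambda_{a_i}$, and we stop at the last nonempty level. There are $O(1+\log\log N)$ levels. Put $\mathcal R_i=\mathcal P_i^H$ and
\[
M_0=\sum_\nu E_\nu S_0^\nu[0,a_1]E_\nu^H,\qquad \mathcal P_0=[E_1P_{0,a_1}\,|\cdots|\,E_rP_{0,a_1}],
\]
\[
M_i=\bigoplus_\nu S_{a_i}^\nu[0,a_{i+1}-a_i],\qquad \mathcal P_i=\bigoplus_\nu P_{a_i,a_{i+1}}\qquad(i\ge1).
\]
By \eqref{jump}, $B^{(0)}=B$. The matrices $M_0,\mathcal P_0,\mathcal R_0$ have $O(1)$ nonzero entries per row and column. For $i\ge1$ we have $N_i\le rN2^{-da_i}$, and $M_i,\mathcal P_i,\mathcal R_i$ have at most $m^d2^{da_i/2}$ nonzero entries per row and column. Hence the cycle is $w$-sparse for a fixed $w$, and its cost is $O(N)+O(N\sum_i2^{-da_i/2})=O(N)$. After a common scaling of the $M_i$ it is a $\kappa_0$-solver.
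\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

Throughout this section we assume (H0). We first show that a solver cannot be made sparse by removing few nodes. We then show that every cheap and shallow graph can be.

\subsection{A connectivity property of solvers}

Let $\mu(\tau)$ be the measure of $\{f<\tau\}$. Let $\varepsilon_g$ be the minimum over the torus of the Fej\'er mean $F_g*f$, where $F_g(x)=g^d\prod_i|\mathcal D_g(x_i)|^2$. By (H0), $\mu(\tau)\to0$ as $\tau\to0$. Also $\varepsilon_g\to0$ as $g\to\infty$, because $F_g*f\to f$ in $L^1$ and $\operatorname{ess\,inf}f=0$. For each $\eta\in(0,1/2]$ we can therefore choose $\tau>0$ and an integer $g=g(\eta)$ with
\begin{equation}\label{choice}
\mu(2\tau)\le\eta/8,\qquad\varepsilon_g<\eta^2\tau/1024 .
\end{equation}
Under (H1) we may assume $\gamma\le1/2$. Then $\mu(\tau)\le C\tau^\beta$ and $\varepsilon_g\le C\int F_g(x)|x|^\gamma\le Cg^{-\gamma}$, so we can take $g(\eta)\le\eta^{-C}$.

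The next lemma says that every set of density $\eta$ has two disjoint parts which support many almost equal right-hand sides, in the norm dual to the energy norm.

\begin{lemma}\label{lm:angle}
Let $\eta,\tau,g$ satisfy \eqref{choice}, and let $n\ge64dg/\eta$. Every set $\mathcal I\subset\Lambda$ with $|\mathcal I|\ge\eta N$ has a partition $\mathcal I=X\cup Y$ and a subspace $V\subset\C^X$ with
\[
\dim V\ge\frac{\eta N}{64g^d}
\]
such that, for every nonzero $b\in V$, some $z\in b+\C^Y$ satisfies $\|z\|_{A^{-1}}^2<\eta\|b\|_{A^{-1}}^2$.
\end{lemma}

\begin{proof}
Let $u^1,\dots,u^e$ be an orthonormal basis of eigenvectors for the eigenvalues of $A$ below $\tau$. Since $\int f|\hat u^i|^2<\tau$, each satisfies $\int_{\{f<2\tau\}}|\hat u^i|^2\ge1/2$. Bessel's inequality gives $\sum_i|\hat u^i(x)|^2\le N$ for all $x$. Thus
\[
e\le2N\mu(2\tau)\le|\mathcal I|/4 .
\]
Let $\Pi$ be the real orthogonal projection, of order $|\mathcal I|$, whose kernel is spanned by the real and imaginary parts of the restrictions of the $u^i$ to $\mathcal I$. Its rank is at least $|\mathcal I|/2$, and $|\mathcal I|\ge64$. Theorem~\ref{th:ri} gives $X\subset\mathcal I$ with
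\[
|X|\ge\eta N/16,\qquad\Pi_{XX}\ge I/8 .
\]
Put $Y=\mathcal I\setminus X$. For $b\in\C^X$ let $z=\Pi\,\Pi_{XX}^{-1}b\in\C^{\mathcal I}$. Then $z$ agrees with $b$ on $X$, and $\|z\|^2=b^H\Pi_{XX}^{-1}b\le8\|b\|^2$. As $z$ is orthogonal to all the $u^i$,
\begin{equation}\label{zsmall}
\|z\|_{A^{-1}}^2\le\frac8\tau\|b\|^2 .
\end{equation}

To find $V$, place $\lfloor n/g\rfloor^d$ disjoint cubes of side $g$ in $\Lambda$. They miss at most $dgn^{d-1}\le\eta N/64$ points. Call a cube rich if it contains at least $\eta g^d/64$ points of $X$. The other cubes contain at most $\eta N/64$ points of $X$ altogether, so there are at least $\eta N/(32g^d)$ rich cubes.

Let $y$ be a minimum point of $F_g*f$. To each rich cube associate the vector with entries $g^{-d/2}e^{-\ii k\cdot y}$ on the cube and zero elsewhere. These vectors are orthonormal, and each has squared energy norm $(F_g*f)(y)=\varepsilon_g$. By the trace, at least half of the eigenvalues of the compression of $A$ to their span are at most $2\varepsilon_g$. The span therefore contains a subspace $V'$ of dimension at least $\eta N/(64g^d)$ on which $\|v\|_A^2\le2\varepsilon_g\|v\|^2$.

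For $v\in V'$ let $b$ be the restriction of $v$ to $X$. Since $|v_k|$ is constant on each rich cube,
\[
b^Hv=\|b\|^2\ge\frac{\eta}{64}\|v\|^2 .
\]
In particular these restrictions form a space $V$ of the same dimension as $V'$. The Cauchy--Schwarz inequality gives
\[
\|b\|^4\le\|b\|_{A^{-1}}^2\|v\|_A^2\le\frac{128\,\varepsilon_g}{\eta}\,\|b\|_{A^{-1}}^2\|b\|^2 .
\]
Combining this with \eqref{zsmall} and \eqref{choice} proves the lemma.
\end{proof}

\begin{proposition}\label{pr:key}
There is a nondecreasing integer-valued function $\omega_f\ge1$, depending only on $f$, with the following property. Consider a $\kappa$-solver for $T_n(f)$, a set $U$ of its nodes, a set $Z\subset\Lambda$ with $|Z|\ge N/2$, and an integer $T\ge\kappa$. Suppose that every input in $Z$ is joined by paths avoiding $U$ to at most $T$ outputs in $Z$. Then
\[
N\le\omega_f(T)\max\{|U|,1\}.
\]
Under {\rm(H1)} one can take $\omega_f(T)=T^{q_0}$, with an integer $q_0$ depending only on $f$.
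\end{proposition}

\begin{proof}
Put $\eta=1/(6T)$ and $g=g(\eta)$. Let $\omega_f$ be a nondecreasing integer majorant of $T\mapsto(64dg/\eta)^d$ on the integers $T\ge2$. Under (H1) it can be a power of $T$. If $n<64dg/\eta$ there is nothing to prove, so assume the contrary.

Join two distinct points of $Z$ if a path avoiding $U$ leads from the input of one to the output of the other. This graph has average degree at most $2T$. By Tur\'an's theorem it has an independent set $\mathcal I$ with $|\mathcal I|\ge|Z|/(2T+1)\ge\eta N$. Take $X,Y,V$ from Lemma~\ref{lm:angle}. Every path from an input in $X$ to an output in $Y$ meets $U$. It suffices to prove $|U|\ge\dim V$.

Suppose that $|U|<\dim V$. The numbers carried by $U$ define a continuous map from the unit sphere of $V$ to $\C^{|U|}$. By the Borsuk--Ulam theorem they coincide for the inputs $b$ and $-b$, for some unit vector $b\in V$. A non-input node at which the two computations differ has a predecessor at which they differ. Going backwards, we find a path to that node which starts in $X$ and avoids $U$. Therefore
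\[
v=\tfrac12\big(\Phi(b)-\Phi(-b)\big)
\]
vanishes on $Y$. By \eqref{solver} and the triangle inequality,
\[
\|v-A^{-1}b\|_A^2\le(1-1/\kappa)\|b\|_{A^{-1}}^2 .
\]
On the other hand, $v^Hb=v^Hz$ for the vector $z$ of Lemma~\ref{lm:angle}, so
\[
\|v-A^{-1}b\|_A^2=\|v\|_A^2-2\operatorname{Re}v^Hz+\|b\|_{A^{-1}}^2
\ge\|b\|_{A^{-1}}^2-\|z\|_{A^{-1}}^2>(1-\eta)\|b\|_{A^{-1}}^2 .
\]
This contradicts $\eta\le1/\kappa$.
\end{proof}

\subsection{Graphs of small cost and depth}

A directed graph is layered if its nodes are partitioned into $V_0,V_1,\dots$ and each edge goes from a layer to the next one. The induction below follows the pattern of \cite{DDPW,Pud,RS}. We discard a small fraction of the inputs and outputs, and obtain in return an arbitrarily large gap between the number of remaining connections and the reciprocal density of the removed nodes.

\begin{lemma}\label{lm:graph}
Let $j\ge0$, $k\ge1$ and $t\ge\max\{k,2\}$ be integers. Let $\omega$ be a nondecreasing integer-valued function with $\omega(T)\ge T$ for $T\ge2$. There is a number $G_j(k,t,\omega)$ with the following property. For every layered graph with layers $V_0,\dots,V_{2j+1}$ and at most $W$ edges, there are an integer $T$, a set $U$ of nodes and a set $\Gamma\subset V_0\cup V_{2j+1}$ with
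\[
t\le T\le G_j(k,t,\omega),\qquad|U|\le W/\omega(T),\qquad|\Gamma|\le W/k,
\]
such that every node of $V_0\setminus\Gamma$ is joined by paths avoiding $U$ to at most $T$ nodes of $V_{2j+1}\setminus\Gamma$.

If $\omega(T)=T^q$ with an integer $q\ge1$, and $t\ge\max\{k,q,10\}$, one can take
\begin{equation}\label{Gbound}
G_1\le t^{(6q+3)^{3k}},\qquad G_j\le\Ack_{j-1}^{(15k)}(t)\quad(j\ge2).
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ take $T=G_0=t$ and $U=\emptyset$, and let $\Gamma$ consist of the nodes of $V_0$ of degree greater than $k$.

Let $j\ge1$. Choose a nondecreasing integer-valued $\omega'$ with $\omega'(T)\ge2\omega(T^2)$ for $T\ge2$, and define the increasing sequence
\begin{equation}\label{ti}
t_0=t,\qquad t_{i+1}=\omega'\big(G_{j-1}(3kt_i,3kt_i,\omega')\big).
\end{equation}
We show that $G_j=t_{3k}$ has the required property.

The outer neighbours of a node of $V_1$ are its neighbours in $V_0$, and those of a node of $V_{2j}$ are its neighbours in $V_{2j+1}$. Let $\delta(v)$ be their number, so that $\sum_v\delta(v)\le W$. For some $i<3k$, the sum of $\delta(v)$ over the nodes with $t_i<\delta(v)\le t_{i+1}$ is at most $W/(3k)$. Call these nodes medium, those with $\delta(v)\le t_i$ light, and the remaining nodes of $V_1\cup V_{2j}$ heavy.

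Apply the induction hypothesis, with parameters $(3kt_i,3kt_i,\omega')$, to the graph on the layers $V_1,\dots,V_{2j}$ from which the medium and heavy nodes have been deleted. We obtain $T',U',\Gamma'$. Put $T=3kt_iT'$. Then
\[
t\le T\le(T')^2\le\omega'(T')\le t_{i+1}\le t_{3k}.
\]
Let $U$ consist of $U'$ and the heavy nodes. Then
\[
|U|\le\frac{W}{\omega'(T')}+\frac{W}{t_{i+1}}\le\frac{2W}{\omega'(T')}\le\frac{W}{\omega(T)} .
\]
Let $\Gamma$ consist of the nodes of $V_0$ of degree greater than $3k$, the outer neighbours of the medium nodes, and the outer neighbours of $\Gamma'$. Each of these three sets has at most $W/(3k)$ elements.

Consider a path from $V_0\setminus\Gamma$ to $V_{2j+1}\setminus\Gamma$ which avoids $U$. Its nodes in $V_1$ and $V_{2j}$ are light and lie outside $\Gamma'$. Given its first node, there are at most $3k$ choices in $V_1$, then at most $T'$ in $V_{2j}$, and then at most $t_i$ in $V_{2j+1}$. This gives at most $T$ end points, as required.

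For $\omega(T)=T^q$ take $\omega'(T)=T^{2q+1}$. If $t\ge\max\{k,q,10\}$, the parameters of the inner call in \eqref{ti} satisfy the corresponding condition, and $3kt_i\le t_i^3\le2^{t_i}$. We prove \eqref{Gbound} by induction, together with the weaker bound $G_j\le\Ack_j^{(3)}(t)$.

For $j=1$ we have $t_{i+1}=(3kt_i)^{2q+1}\le t_i^{6q+3}$, which gives the first bound in \eqref{Gbound}. It implies
\[
\log\log G_1\le3t\log(6t+3)+\log\log t\le2^t,
\]
that is, $G_1\le\Ack_1^{(3)}(t)$. For $j\ge2$, the value of $G_{j-1}$ in \eqref{ti} is at most $y=\Ack_{j-1}^{(4)}(t_i)$. Since $2q+1\le\log y$ and $(\log y)^2\le y$, we get $t_{i+1}\le y^{2q+1}\le2^y\le\Ack_{j-1}^{(5)}(t_i)$. Hence
\[
G_j\le\Ack_{j-1}^{(15k)}(t)\le\Ack_{j-1}^{(16t)}(1)=\Ack_j(16t)\le\Ack_j^{(2)}(t),
\]
which completes the induction.
\end{proof}

\subsection{Conclusion of the proofs}

Every $\kappa$-solver has cost at least $N$. Indeed, suppose that output $l$ has no incoming edge, and let $b$ be the $l$-th coordinate vector. Then $v=(\Phi(b)-\Phi(-b))/2$ satisfies $v^Hb=0$. Hence $\|v-A^{-1}b\|_A\ge\|A^{-1}b\|_A$, contrary to \eqref{solver}.

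Now take a $\kappa$-solver of cost at most $wN$, $w\ge1$, and depth at most $2j+1$, $j\ge1$. We turn its graph into a layered one. Ignore the inner nodes which lie on no path from an input to an output. Put the inputs in layer $0$, the outputs in layer $2j+1$, and every other node in the layer given by the longest path reaching it from an input. Subdivide the edges which skip layers. The new graph has at most $W=(2j+1)wN$ edges.

Apply Lemma~\ref{lm:graph} with
\[
k=\lceil2(2j+1)w\rceil,\qquad t\ge\max\{k,\kappa\},\qquad\omega(T)=T\omega_f(T).
\]
Replace each subdivision node in $U$ by the initial node of its original edge. Let $Z$ be the set of indices whose input and output both lie outside $\Gamma$. Then $|Z|\ge N-W/k\ge N/2$ and
\[
|U|\,\omega_f(T)\le W/T\le N/2 .
\]
Proposition~\ref{pr:key} therefore forces
\begin{equation}\label{master}
N\le\omega_f(T)\le\omega_f\big(G_j(k,t,\omega)\big).
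\end{equation}

\begin{proof}[Proof of Theorem \ref{th:linear}, item 1]
With $t=\max\{k,\lceil\kappa\rceil\}$, the right-hand side of \eqref{master} depends only on $f,j,w,\kappa$. Thus, for each $w$, the inequality $W_D(n,\kappa)\le wN$ holds for only finitely many $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:trade}, item 1]
Under (H1) we have $\omega(T)=T^q$ with $q=q_0+1$. Take $j=\lfloor D/2\rfloor$ and $t=\max\{k,\lceil\kappa\rceil,q,10\}$. If $j=1$, then \eqref{master} and \eqref{Gbound} give
\[
\log\log N\le\log q_0+3k\log(6q+3)+\log\log t\le\log\log\kappa+Cw .
\]
If $j\ge2$, we use $T^{q_0}\le T^T\le\Ack_{j-1}^{(2)}(T)$ and $t\le\Ack_{j-1}^{(\alpha_j(t))}(1)$ to obtain $N\le\Ack_j(15k+2+\alpha_j(t))$. Since $\alpha_j(t)\le\alpha_j(\kappa)+k+q+10$, it follows that
\begin{equation}\label{alphaj}
\alpha_j(N)\le\alpha_j(\kappa)+Cjw ,
\end{equation}
with $C$ depending only on $f$. In both cases $\lambda_D(N,\kappa)\le CDw$, because $w\ge1$.
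\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}, item 2]
Since $\alpha_j(\kappa)\le\lceil\kappa\rceil$, there is $j_0\ge2$, depending on $f,w,\kappa$, such that the right-hand side of \eqref{alphaj} is at most $2^j$ for all $j\ge j_0$. For a solver of depth $D$ take $j=\max\{j_0,\lfloor D/2\rfloor\}$. Then
\[
N\le\Ack_j(2^j)\le\Ack_j(\Ack_{j+1}(j))=\Ack_{j+1}(j+1),
\]
so $\alpha(N)\le j+1$. As soon as $\alpha(N)>j_0+1$, this gives $\lfloor D/2\rfloor\ge\alpha(N)-1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:cycle}]
Here $C$ may depend on $w$ and $\kappa$. Put $H_i=\prod_{l=0}^i(wN/N_l)\ge2^{i+1}$. Consider the circuit which evaluates \eqref{cycle} by restricting $b$ to all levels and then accumulating the corrections. For $i<J$ let $U$ consist of the $N_{i+1}$ nodes carrying $\mathcal R_i\cdots\mathcal R_0b$, and for $i=J$ let $U$ be empty.

A path from an input to an output which avoids $U$ descends to some level $l\le i$, crosses $M_l$, and returns. Each input is thus joined by such paths to at most $(i+1)H_i^{2w}\le H_i^{2w+1}$ outputs. Proposition~\ref{pr:key}, with $Z=\Lambda$ and $T=\lceil\max\{\kappa,H_i^{2w+1}\}\rceil$, gives
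\[
N\le H_i^CN_{i+1}\quad(i<J),\qquad N\le H_J^C .
\]
Hence $H_{i+1}\le H_i^{C+2}$. Since $H_0=w$, we conclude that $N\le w^{(C+2)^{J+1}}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Zeros at mirror points}
The symbol $f(x)=(2-2\cos x)(2+2\cos x)^2$, tested numerically in \cite{DSS}, satisfies (H2) with $\xi_1=0$, $s_1=1$, $\xi_2=\pi$, $s_2=2$. We may take $m=4$. Each zero has its own coarse grids, so their relative position imposes no condition on the size reductions. The circuit of depth $4$ for $B_1$ splits the scales at $1,2,4,16,65536,\dots$ For $n<2^{16}$ it uses three size reductions from the finest grid, namely $g=2,4,16$. One more, $g=2^{16}$, suffices for all $n<2^{65536}$.

\subsection{Elliptic problems}
All the theorems remain true, with other constants, for Hermitian matrices $A'$ satisfying $c\,T_n(f)\le A'\le C\,T_n(f)$. This is immediate for the upper bounds. For the lower bounds, the inequality in Lemma~\ref{lm:angle} holds for $A'$ with $\eta C/c$ in place of $\eta$, so Proposition~\ref{pr:key} holds for $T\ge\kappa C/c$.

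With $f(x)=\sum_i(2-2\cos x_i)$ this covers the standard discretizations of uniformly elliptic diffusion problems with Dirichlet conditions on a uniform grid in a cube. For instance, a preconditioner which is a sum of products of at most three matrices, with $wN$ nonzero entries in all, leaves a condition number of at least $N^{\epsilon}$ for large $N$, where $\epsilon=2^{-Cw}$.

\subsection{A curve of zeros}
The symbol $(\cos x_1+\cos x_2-1)^2$ satisfies (H1) but not (H2). All our lower bounds apply to it, while our upper bounds do not.

\section{Conclusions and future work}\label{sec:final}

For symbols with finitely many isotropic zeros of finite order, we have determined the relation between cost, depth $D\ge3$ and condition number $\kappa\ge\kappa_0$, up to constant factors in the cost. Additive multigrid with rapidly growing size reductions is best possible among all methods composed of continuous operations. At linear cost it needs $2\alpha(N)+O(1)$ stages, whereas a single chain of uniformly sparse levels needs of order $\log\log N$ levels. The results are asymptotic: the constants have not been optimized, and we have not studied rounding errors or running times.

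Two questions remain open. At depth $2$, under (H2) and for fixed $\kappa\ge\kappa_0$, Theorem~\ref{th:trade} and the direct evaluation of $B$ only place the least cost between the orders $N\log\log N$ and $N\log N$. For polynomial symbols vanishing on curves or hypersurfaces, we do not know whether the lower bounds are attained.

\end{document}
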